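\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{as}{Assumption}[section]
\newtheorem{pr}{Problem}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cB}{\mathcal B}
\newcommand{\cO}{\mathcal O}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\eb}{\bar\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\dirac}{\boldsymbol\delta_h}

\title{Finite-Horizon Job Switching with Time-Varying Costs:\\ Sharp Regularity of the Free Boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

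\begin{document}
\maketitle

\begin{abstract}
We study the two free boundaries in the finite-horizon consumption, investment and job-switching model of Ha, Jeon and Ok. Assuming only that the switching costs are positive and $C^1$ in time, we determine the open set of dates on which each boundary is finite. On that set, for every $s>3/2$, a cost is locally in the H\"older--Zygmund class $\cC^s$ if and only if its boundary is locally in $\cC^{s-1/2}$. Thus $C^{1,1}$ costs give $C^{1,1/2}$ boundaries, and this exponent is optimal. For $1<s\le3/2$, a $\cC^s$ cost gives a boundary that is locally $\cC^{s-1}$, and locally $\cC^{s-1/2}$ outside a relatively closed nowhere dense set of dates. This set is null when $s=3/2$. Examples for the lower boundary show that the exponent $s-1$ cannot be improved, and that the exceptional set can have positive measure when $s<3/2$.
\end{abstract}

\section{Introduction}

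The cost of changing jobs varies over a working life, and it need not vary smoothly or slowly. A worker who anticipates this adjusts the thresholds at which she moves. It is therefore natural to ask at which dates these thresholds exist, and how much of the regularity of the cost they inherit.

Yang and Jeon \cite{YJ} treated a utility maximization problem with two jobs, a retirement date and constant switching costs. Ha, Jeon and Ok \cite{HJO} allowed the costs $\phi_0,\phi_1$ to depend on time. Their dual problem is a parabolic double obstacle problem with a lower free boundary $S_0$ and an upper one $S_1$. They impose three structural inequalities on the costs, recalled in \eqref{struct}. Under these they prove that the boundaries are locally Lipschitz if both costs are $C^{1,1}$, and smooth if both costs are smooth \cite[Theorems 5.6--5.8]{HJO}. Models with several jobs and with income adjustment are studied in \cite{HJmulti,HJincome}.

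We sharpen the regularity theorem of \cite{HJO}. We assume only that the costs are positive and $C^1$, and we drop all three inequalities. We show that each $S_i$ is continuous with values in $(0,\infty]$, and that the dates at which it is finite can be read off from a reflected ordinary differential equation. On any open interval $I$ of such dates,
\[
\phi_i\in\cC^{s}_{\loc}(I)\quad\Longleftrightarrow\quad S_i\in\cC^{s-1/2}_{\loc}(I)\qquad\text{for every }s>\tfrac32,
\]
with no further condition on the other cost. Here $\cC^s$ is the H\"older--Zygmund scale, and integer values of $s$ and $s-\frac12$ are allowed. Under the hypotheses of \cite{HJO}, the Lipschitz boundaries are therefore locally $C^{1,1/2}$, and in general no better.

The value $3/2$ is a true threshold. For $1<s\le 3/2$, a $\cC^s$ cost still gives $S_i\in\cC^{s-1}_{\loc}(I)$, and examples for $S_0$ that satisfy \eqref{struct} show that no larger exponent is possible. So the optimal exponent jumps from $1/2$ to $1$ as $s$ crosses $3/2$. The reason is that the source term of the obstacle problem may vanish on the free boundary. We prove that $S_i$ is locally $\cC^{s-1/2}$ exactly away from the dates at which this happens. These dates always form a nowhere dense set. The set is empty for $s>3/2$, it is null but possibly nonempty for $s=3/2$, and it may have positive measure for $s<3/2$. The results are Theorems \ref{thm:reg} and \ref{thm:sharp}, and they are collected in Theorem \ref{thm:main}.

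Two earlier works are closest to ours. For a single obstacle problem arising from a welfare floor, Ha, Jeon and Kim \cite{HJK} characterize the dates of contact by a running record condition. They show that a $C^{1,1}$ obstacle gives a $C^{1,\alpha}$ boundary, and that a $C^{n+1}$ obstacle gives a $C^{n,\alpha}$ boundary, for all $\alpha<1/2$ \cite[Proposition 4.14]{HJK}. Our description of the contact dates is a two-obstacle counterpart of theirs. In regularity we reach the endpoint $\alpha=1/2$, prove the converse, and treat the whole range below $C^{1,1}$. The loss of half a derivative itself was found in the inverse first-passage problem by Chen, Chadam and Saunders \cite[Theorem 1]{CCS}. Under a condition near the initial time, they show by a hodograph transformation that a $C^{\sigma+1/2}$ survival probability with negative derivative gives a $C^\sigma$ barrier for noninteger $\sigma>1/2$; see also \cite{Eng}. There the source term is prescribed and assumed not to vanish. In our problem its value on the boundary is an unknown, and deciding when it vanishes is what produces the threshold. For Lipschitz and $C^1$ regularity of stopping boundaries we refer to \cite{DS,DL}, and for regular points of parabolic obstacle problems with a nonvanishing Dini source to \cite{LM}.

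The method of \cite{HJO} differentiates the equation in time, which requires a bounded second derivative of the costs. We compare the solution with its translates instead. This is a finite difference form of the derivative estimates in \cite{YJ,HJO}, localized by the usual quadratic barrier (see \cite{PSU}). Once the boundary is H\"older continuous with an exponent above $1/2$, we use the classical reduction to a Volterra equation by heat potentials \cite{Friedman}; see also \cite[Section 3.5]{HJincome}. From that equation we deduce that the logarithm of the source on the boundary is a constant multiple of the half derivative of the boundary, up to a smoother term. This identity, in the spirit of Bony's paralinearization, gives both directions of the equivalence.

Sections \ref{sec:model} and \ref{sec:dual} recall the model and its dual. Section \ref{sec:obs} solves the double obstacle problem for $C^1$ costs. Section \ref{sec:fb} contains the free boundary analysis and the main theorems. Section \ref{sec:opt} checks that the boundaries still give the optimal rule for the dual switching problem.

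\section{Model}\label{sec:model}

We use the model of \cite{HJO}. The market is complete and is driven by a Brownian motion $B$. The interest rate is $r>0$ and the market price of risk is $\theta\ne0$. Until the retirement date $T$, the agent holds job $0$ or job $1$. Job $i$ pays income $\varepsilon_i$ and leaves leisure $L_i$, where
\[
\eb:=\varepsilon_0-\varepsilon_1>0,\qquad 0<L_0<L_1 .
\]
Her job process $\eta$ is adapted, left-continuous and $\{0,1\}$-valued, and has finitely many jumps $\Delta\eta_t=\eta_{t+}-\eta_t$. Leaving job $i$ at time $t$ costs $\phi_i(t)$ units of wealth.

Consumption $c$ and leisure $l$ give utility $c^{1-\gamma_1}l^{\gamma_1-\gamma}/(1-\gamma_1)$, where $0<\gamma\neq1$ and $\gamma_1$ lies strictly between $\gamma$ and $1$. The agent maximizes expected lifetime utility, discounted at the rate $\beta>0$. As in \cite{HJO}, her value after retirement is assumed finite; it plays no role below. Our only standing hypothesis on the costs is the following.

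\begin{as}\label{as}
The functions $\phi_0,\phi_1$ are positive and belong to $C^1([0,T])$.
\end{as}

In \cite{HJO} the costs are also required to be $C^{1,1}$ and to satisfy
\begin{equation}\label{struct}
(\phi_0+\phi_1)'<r(\phi_0+\phi_1),\qquad r\phi_1-\phi_1'<\eb,\qquad \phi_1(0)<\eb\,\frac{1-e^{-rT}}r ,
\end{equation}
the first two inequalities on all of $[0,T]$. We do not assume \eqref{struct}.

\section{Derivation of the Optimal Switching Problem}\label{sec:dual}

For $y>0$ let $Y_t=y\exp((\beta-r-\theta^2/2)t-\theta B_t)$. Put
\[
U(x)=\eb-Ae^{-kx},\qquad k=\frac1{\gamma_1},\qquad
A=\frac{\gamma_1}{1-\gamma_1}\Big(L_1^{\frac{\gamma_1-\gamma}{\gamma_1}}-L_0^{\frac{\gamma_1-\gamma}{\gamma_1}}\Big)>0 .
\]
In the Lagrangian of \cite[Section 3]{HJO}, the running reward of job $0$ minus that of job $1$ is $Y_tU(\ln Y_t)$. After removing the terms that do not depend on $\eta$, the dual problem takes the following form.

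\begin{pr}\label{pr:dual}
Given $y>0$ and $\eta_0=j\in\{0,1\}$, minimize $\mathbb E[\mathcal K(\eta)]$, where
\[
\mathcal K(\eta)=\int_0^Te^{-\beta t}Y_tU(\ln Y_t)\eta_t\,dt+\sum_{0\le t<T}e^{-\beta t}Y_t\big(\phi_0(t)(\Delta\eta_t)^++\phi_1(t)(\Delta\eta_t)^-\big).
\]
\end{pr}

Following \cite{YJ,HJO}, we seek the difference of the two dual values in the form $\cQ(t,y)=y\,v(\tau,x)$, with $\tau=T-t$ and $x=\ln y$. Write
\begin{gather*}
\psi_i(\tau)=\phi_i(T-\tau),\qquad g_i=\psi_i'+r\psi_i,\\
a=\theta^2/2,\qquad b=\beta-r+a,\qquad \cP=\partial_\tau-a\partial_{xx}-b\partial_x+r .
\end{gather*}
The resulting problem on $\mathcal D_T=(0,T)\times\R$, which is \cite[(4.3)]{HJO}, is
\begin{equation}\label{obs}
\begin{cases}
\cP v\le U\quad\text{a.e. in }\{v>-\psi_0\},\\
\cP v\ge U\quad\text{a.e. in }\{v<\psi_1\},\\
-\psi_0\le v\le\psi_1,\qquad v(0,\cdot)=0 .
\end{cases}
\end{equation}

\section{A Parabolic Double Obstacle Problem with $C^1$ Obstacles}\label{sec:obs}

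A solution of \eqref{obs} is understood to lie in $C(\overline{\mathcal D_T})\cap W^{1,2}_{p,\loc}(\mathcal D_T)$ for all $1<p<\infty$. We write $\cH=\partial_\tau-\partial_{zz}$ for the heat operator. For $P=(\tau_*,z_*)$ we set $Q_R(P)=(\tau_*-R^2,\tau_*)\times(z_*-R,z_*+R)$.

\subsection{Existence and uniqueness}

We first record the maximum principle in the form that we use.

\begin{lem}\label{lem:mp}
Let $Q=(\tau_a,\tau_b)\times I$, where $I$ is a bounded open interval or $\R$. Let $Z\in C(\overline Q)$ be bounded above and of class $W^{1,2}_{2,\loc}$ in $Q\cap\{Z>0\}$.
\begin{itemize}
\item[(a)] If $Z\le0$ on the parabolic boundary and $\cP Z\le0$ a.e. in $\{Z>0\}$, then $Z\le 0$. The same holds for $\cH$.
\item[(b)] Let $Q=Q_R(P)$ and $K\ge0$. If $Z\le K$ in $Q$ and $\cH Z\le-3K/R^2$ a.e. in $\{Z>0\}$, then $Z(P)\le0$.
\end{itemize}
\end{lem}

\begin{proof}
The function $\Phi=e^{(a+|b|)\tau}\cosh x$ satisfies $\cP\Phi\ge0$. Let $Z_\epsilon=(Z-\epsilon\Phi)^+$ and $\tau'<\tau_b$. The part of the support of $Z_\epsilon$ in $\{\tau\le\tau'\}$ is a compact subset of $Q\cap\{Z>0\}$. Multiplying $\cP(Z-\epsilon\Phi)\le0$ by $Z_\epsilon$ and integrating gives $\int Z_\epsilon(\tau',x)^2dx\le0$. Letting $\epsilon\to0$ proves (a); the heat operator is the case $a=1$, $b=r=0$. For (b), apply (a) to $Z-K((z-z_*)^2+\tau_*-\tau)/R^2$.
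\end{proof}

\begin{lem}\label{lem:exist}
Problem \eqref{obs} has a unique solution $v$. It satisfies $v_x\ge0$ and
\begin{equation}\label{Wp}
\|v\|_{W^{1,2}_p((0,T)\times(x-1,x+1))}\le C_p(1+e^{-kx})\qquad(x\in\R,\ 1<p<\infty).
\end{equation}
\end{lem}

\begin{proof}
Let $U_n=\max\{U,-n\}$. Picard iteration in Duhamel's formula gives a bounded solution of
\[
\cP v^\epsilon=U_n+\epsilon^{-1}(v^\epsilon+\psi_0)^--\epsilon^{-1}(v^\epsilon-\psi_1)^+,\qquad v^\epsilon(0,\cdot)=0 .
\]
With $C_n=\sup|U_n|+\max|g_0|+\max|g_1|$, Lemma \ref{lem:mp}(a) gives $-\psi_0-C_n\epsilon\le v^\epsilon\le\psi_1+C_n\epsilon$. The penalty terms are therefore bounded uniformly in $\epsilon$. By the local $W^{1,2}_p$ estimates with zero initial data \cite[Chapter IV]{LSU}, a subsequence converges, weakly and locally uniformly, to a solution $v_n$ of \eqref{obs} with source $U_n$. Almost everywhere, $\cP v_n$ equals one of $U_n$, $-g_0$, $g_1$. Hence $v_n$ satisfies \eqref{Wp} uniformly in $n$, and a second passage to the limit gives $v$.

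Let $v,\tilde v$ be solutions, let $d\ge0$, and put $Z=v(\tau,x)-\tilde v(\tau,x+d)$. Where $Z>0$ we have $v(\tau,x)>-\psi_0$ and $\tilde v(\tau,x+d)<\psi_1$, so $\cP Z\le U(x)-U(x+d)\le0$. Thus $Z\le0$, which gives both uniqueness and monotonicity.
\end{proof}

By Sobolev embedding, $v_x$ is continuous. Moreover, for every $\vartheta\in(\frac12,1)$,
\begin{equation}\label{holder}
\text{$v$ is locally $C^{\vartheta}$ in time and $v_x$ is locally $C^{2\vartheta-1}$ in space,}
\end{equation}
with constants uniform on compact sets.

\begin{lem}\label{lem:m}
As $x\to\infty$, $v(\cdot,x)$ converges uniformly on $[0,T]$ to the unique absolutely continuous function $m$ such that $m(0)=0$, $-\psi_0\le m\le\psi_1$, and
\begin{equation}\label{ode}
m'+rm\le\eb\ \text{ a.e. in }\{m>-\psi_0\},\qquad m'+rm\ge\eb\ \text{ a.e. in }\{m<\psi_1\}.
\end{equation}
\end{lem}

\begin{proof}
The limit exists by monotonicity. By \eqref{Wp}, the translates $v(\cdot,\cdot+n)$ converge to it uniformly on $[0,T]\times[0,1]$ and weakly in $W^{1,2}_p$. Since $U(x)\to\eb$, \eqref{ode} follows from \eqref{obs}. If $m,\tilde m$ are two solutions, then $(m-\tilde m)'\le0$ a.e. in $\{m>\tilde m\}$, which gives uniqueness.
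\end{proof}

Thus $m$ is the solution of $m'+rm=\eb$ reflected at $-\psi_0$ and $\psi_1$.

\section{Free boundary analysis}\label{sec:fb}

\subsection{Existence and properties of the free boundaries}

For $\tau\in(0,T]$ define, with values in $[-\infty,\infty]$,
\[
\chi_0(\tau)=\sup\{x:v(\tau,x)=-\psi_0(\tau)\},\qquad \chi_1(\tau)=\inf\{x:v(\tau,x)=\psi_1(\tau)\}.
\]
We also introduce the open sets
\begin{equation}\label{Ti}
\begin{aligned}
\cT_0&=\{\tau\in(0,T):m(\tau)>-\psi_0(\tau)\},\\
\cT_1&=\{\tau\in(0,T):g_1(\tau)<\eb,\ \text{and }m=\psi_1\text{ in a neighborhood of }\tau\}.
\end{aligned}
\end{equation}
Where $\chi_i$ is finite, the size of the source term on the boundary is
\begin{equation}\label{nui}
\nu_i(\tau)=-g_i(\tau)-(-1)^iU(\chi_i(\tau)).
\end{equation}

A change of variables lets us treat the two boundaries together. Fix $i\in\{0,1\}$, let $\varsigma=(-1)^i$ and $X(\tau,z)=\varsigma\sqrt a\,z-b\tau$, and set
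\[
w=e^{r\tau}\big(\varsigma v(\tau,X)+\psi_i\big),\quad f=e^{r\tau}\big(\varsigma U(X)+g_i\big),\quad h=\frac{\varsigma(\chi_i+b\tau)}{\sqrt a},\quad \nu=e^{r\tau}\nu_i .
\]
Then $w\ge0$, $w_z\ge0$, $\{w=0\}=\{z\le h(\tau)\}$, and $\nu(\tau)=-f(\tau,h(\tau))$. The function $w$ lies in every $W^{1,2}_{p,\loc}$, so it has the regularity \eqref{holder}. The function $F:=f_z=\sqrt a\,e^{r\tau}U'(X)$ is smooth and positive, and $F_z=-\lambda F$ with $\lambda=\varsigma k\sqrt a$.

Let $\cO=\{w<e^{r\tau}(\psi_0+\psi_1)\}\cap\mathcal D_T$ be the open set where the other obstacle is not touched. It contains the zeros of $w$ in $\mathcal D_T$. By \eqref{obs},
\begin{equation}\label{weq}
\cH w\le f\ \text{ a.e. in }\{w>0\},\qquad \cH w=f\one_{\{w>0\}}\ge f\ \text{ a.e. in }\cO .
\end{equation}

\begin{lem}\label{lem:slide}
Let $P_0=(\tau_0,z_0)\in\mathcal D_T$ satisfy $w(P_0)=0$. Let $\omega$ be a modulus of continuity of $g_i$ near $\tau_0$, and put $\varpi(\ell)=\omega(|\ell|)+|\ell|^{3/4}$. There are $C,\ell_0>0$ and a neighborhood $\mathcal N$ of $P_0$ such that
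\[
w(\tau+\ell,z-C\varpi(\ell))\le w(\tau,z)\qquad\text{for }(\tau,z)\in\mathcal N,\ |\ell|\le\ell_0 .
\]
\end{lem}

\begin{proof}
Take a closed rectangle $\cB\subset\cO$ centered at $P_0$. Choose $R$ and $\mathcal N$ so that, for $P\in\mathcal N$, the cylinder $Q_R(P)$ lies in a fixed compact subset of the interior of $\cB$. In $\cB$ we have $F\ge c_0>0$, and a time shift by $\ell$ changes $w$ and $f$ by at most $K:=C_0\varpi(\ell)$.

Let $d=(1+3R^{-2})K/c_0$ and $Z=w(\tau+\ell,z-d)-w(\tau,z)$, with $|\ell|$ small. Since $w_z\ge0$, we have $Z\le K$ in $Q_R(P)$. Where $Z>0$ the translate of $w$ is positive, so \eqref{weq} gives
\[
\cH Z\le f(\tau+\ell,z-d)-f(\tau,z)\le K-c_0d=-3K/R^2 .
\]
Lemma \ref{lem:mp}(b) yields $Z(P)\le0$.
\end{proof}

\begin{lem}\label{lem:cont}
The function $\chi_i:(0,T)\to(-\infty,\infty]$ is continuous, and it is finite exactly on $\cT_i$. On $\cT_i$, the function $\nu_i$ is continuous and nonnegative. If $g_i$ is $C^\alpha$ near $\tau_0\in\cT_i$, with $0<\alpha\le\frac34$, then so is $\chi_i$.
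\end{lem}

\begin{proof}
If $z>h(\tau_0)$, then $w(\tau_0,z)>0$, so $h<z$ near $\tau_0$. If $z<h(\tau_0)$, Lemma \ref{lem:slide} at $(\tau_0,z)$ gives $\liminf_{\tau\to\tau_0}h(\tau)\ge z$. Thus $h$ is continuous into $[-\infty,\infty]$. If $h(\tau_0)$ is finite, the same lemma gives $h(\tau+\ell)\ge h(\tau)-C\varpi(\ell)$ for $\tau$ near $\tau_0$ and small $\ell$ of either sign. This proves the H\"older estimate. In the open set $\{z<h(\tau)\}$ we have $f\le\cH w=0$, so $\nu\ge0$ wherever $h$ is finite.

Let $i=0$. Then $w$ is bounded, and $f\to-\infty$ uniformly in $\tau$ as $z\to-\infty$. Lemma \ref{lem:mp}(b), with $Z=w$ and $R^2=\tau_0/2$, gives $w(\tau_0,z)=0$ for all sufficiently negative $z$. Hence $\chi_1\ge\chi_0>-\infty$. By monotonicity in $x$, $\chi_0(\tau)<\infty$ if and only if $m(\tau)>-\psi_0(\tau)$.

Let $i=1$. If $\chi_1(\tau_0)$ is finite, then $\chi_1$ is finite near $\tau_0$, so $m=\psi_1$ there. Also $g_1(\tau_0)\le U(\chi_1(\tau_0))<\eb$, because $\nu_1\ge0$. Conversely, let $\tau_0\in\cT_1$. Choose $R,c>0$ so that $m=\psi_1$ and $g_1\le\eb-2c$ on $[\tau_0-R^2,\tau_0]$. As $z_0\to-\infty$, the supremum of $w$ over $Q_R(\tau_0,z_0)$ tends to zero by Lemma \ref{lem:m}, while eventually $f\le-c$ there. Lemma \ref{lem:mp}(b) gives $w(\tau_0,z_0)=0$ for such $z_0$, so $\chi_1(\tau_0)<\infty$.
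\end{proof}

\begin{rem}\label{rem:old}
Suppose that \eqref{struct} holds, and let $\mathcal E(\tau)=\eb(1-e^{-r\tau})/r$. Then $e^{r\tau}(\mathcal E-\psi_1)$ is strictly increasing and has one zero $\tau_1\in(0,T)$, and $m=\min\{\mathcal E,\psi_1\}$ solves \eqref{ode}. Hence $\cT_0=(0,T)$ and $\cT_1=(\tau_1,T)$, which are the intervals found in \cite{HJO}.
\end{rem}

We call
\[
\cZ_i=\{\tau\in\cT_i:\nu_i(\tau)=0\}
\]
the set of \emph{degenerate dates}. To study it, let $u=w_z$. For a function $n$ of time, write $n\dirac$ for the measure $\varphi\mapsto\int n(\tau)\varphi(\tau,h(\tau))\,d\tau$. Differentiating \eqref{weq} in $z$ gives
\begin{equation}\label{ueq}
\cH u=F\one_{\{z>h\}}-\nu\dirac\qquad\text{in }\cO\cap(\cT_i\times\R),
\end{equation}
in the sense of distributions. Let $G(\rho,z)=(4\pi\rho)^{-1/2}e^{-z^2/4\rho}$. For bounded $n$ with compact support in $\cT_i$, the single layer potential
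\[
\mathcal S[n](\tau,z)=\int_0^\infty G(\rho,z-h(\tau-\rho))\,n(\tau-\rho)\,d\rho
\]
is continuous, is smooth off the graph of $h$, and satisfies $\cH\mathcal S[n]=n\dirac$.

\begin{lem}\label{lem:deg}
The set $\cZ_i$ is relatively closed and nowhere dense in $\cT_i$. If $g_i\in C^{1/2}_{\loc}(I)$ on an open interval $I\subset\cT_i$, then $\cZ_i\cap I$ has Lebesgue measure zero.
\end{lem}

\begin{proof}
Closedness follows from the continuity of $\nu$. Suppose that $\nu=0$ near $\tau_0$. In a rectangle centered at $(\tau_0,h(\tau_0))$, the function $u\ge0$ then satisfies $\cH u=F\one_{\{z>h\}}\ge0$, and it vanishes at the center. By the strong maximum principle it vanishes in the earlier half of the rectangle. This contradicts $F>0$.

Now let $g_i\in C^{1/2}_{\loc}(I)$, and fix a compact interval $I_0\subset I$. By Lemma \ref{lem:cont} and \eqref{nui}, $h$ and $\nu$ are $\frac12$-H\"older on $I_0$, with some constant $M$. Let $I_R=[\tau_*-R^2,\tau_*]\subset I_0$ and $z_*=h(\tau_*)$. For $R$ small, uniformly in $\tau_*$, the rectangle $\cB=I_R\times\{|z-z_*|\le(M+1)R\}$ lies in $\cO$. The function $Z=u+\mathcal S[\nu\one_{I_R}]$ is continuous and nonnegative, and inside $\cB$
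\[
\cH Z=F\one_{\{z>h\}}\ge c_0\one_{\{z>z_*+MR\}} .
\]
Compare $Z$ with the solution in $\cB$ that has the last expression as its source and zero parabolic boundary values. By scaling and positivity of the Dirichlet heat kernel, $Z(\tau_*,z_*)\ge c_1R^2$, where $c_1>0$ depends only on $c_0$ and $M$. On the other hand, $u(\tau_*,z_*)=0$ gives $Z(\tau_*,z_*)\le R\max_{I_R}\nu$. Hence $\max_{I_R}\nu\ge c_1R$. By the H\"older bound, $\nu>0$ on a subinterval of $I_R$ of length $c_2R^2$, with $c_2>0$ independent of $R$ and $\tau_*$. Therefore $\cZ_i\cap I$ has no Lebesgue density point.
\end{proof}

\subsection{Estimate involving the solution and its spatial derivative}

The integral equation of the next subsection needs a H\"older exponent above $\frac12$ for $h$. Lemma \ref{lem:cont} provides one only if $g_i$ has one. We now show that, away from $\cZ_i$, any positive exponent for $g_i$ is enough. The first step is a square root variant of the directional monotonicity argument for obstacle problems (see \cite{PSU}).

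\begin{lem}\label{lem:sqrt}
Let $\tau_0\in\cT_i\setminus\cZ_i$. There is $c>0$ such that $w_z\ge c\sqrt w$ near $P_0=(\tau_0,h(\tau_0))$.
\end{lem}

\begin{proof}
Take a closed rectangle $\cB\subset\cO$ centered at $P_0$ in which $f\le-c_0$ and $F\ge c_0$, for some $c_0>0$. Fix $R$ such that $Q_R(P)\subset\cB$ for all $P$ near $P_0$. Let $V=\sqrt w$ and $Z=cV-w_z$, where $c^2\le2c_0$. On $\{Z>0\}$ we have $w>0$ and $0\le V_z<c/2$. There $w$ is a classical solution of $\cH w=f$ and $w_z$ is smooth, so
\[
\cH Z=c\,\frac{f+2V_z^2}{2V}-F\le-c_0 .
\]
Also $Z\le K:=c\max_{\cB}V$. If $c$ is so small that $3K\le c_0R^2$, Lemma \ref{lem:mp}(b) gives $Z(P)\le0$.
\end{proof}

\begin{lem}\label{lem:half}
Let $\tau_0\in\cT_i\setminus\cZ_i$. If $g_i$ is $C^\alpha$ near $\tau_0$, with $0<\alpha\le\frac12$, then $h$ is $C^{1/2+\alpha/4}$ near $\tau_0$.
\end{lem}

\begin{proof}
We work in a small rectangle in $\cO$ around $(\tau_0,h(\tau_0))$, where $f\le-c_0<0$ and Lemma \ref{lem:sqrt} holds. Integrating that inequality in $z$ gives
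\begin{equation}\label{sq}
\sqrt{w(\tau,z-d)}\le\big(\sqrt{w(\tau,z)}-cd/2\big)^+\qquad\text{for small }d\ge0 .
\end{equation}
Let $\vartheta=1-\alpha/4$, and let $P=(\tau_*,h(\tau_*))$ with $\tau_*$ near $\tau_0$. By \eqref{holder} and $w(P)=w_z(P)=0$, there is $C_0$, independent of $P$, such that for small $R$ and $|\ell|$
\begin{gather*}
|w(\tau+\ell,z)-w(\tau,z)|\le C_0|\ell|^\vartheta,\qquad |f(\tau+\ell,z)-f(\tau,z)|\le C_0|\ell|^\alpha,\\
\sqrt w\le C_0R^{\vartheta}\quad\text{in }Q_R(P).
\end{gather*}
For small $\ell\ne0$ choose
\[
R=|\ell|^{(\vartheta-\alpha)/2},\qquad K=C_0|\ell|^\vartheta,\qquad \epsilon=\frac{4C_0}{c_0}|\ell|^\alpha<1,\qquad d=\frac{2C_0}{c}\,\epsilon R^\vartheta .
\]
By \eqref{sq}, $w(\tau,z-d)\le(1-\epsilon)w(\tau,z)$ in $Q_R(P)$. Hence
\[
Z:=w(\tau+\ell,z-d)-(1-\epsilon)w(\tau,z)\le K\qquad\text{in }Q_R(P).
\]
Where $Z>0$, \eqref{weq} and $f_z>0$ give
\[
\cH Z\le f(\tau+\ell,z-d)-(1-\epsilon)f(\tau,z)\le C_0|\ell|^\alpha-\epsilon c_0=-3K/R^2 .
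\]
Lemma \ref{lem:mp}(b) gives $Z(P)\le0$, which means that $h(\tau_*+\ell)\ge h(\tau_*)-d$. Finally, $d=C|\ell|^{\alpha+\vartheta(\vartheta-\alpha)/2}\le C|\ell|^{1/2+\alpha/4}$, and $\ell$ may have either sign.
\end{proof}

\subsection{Identity involving the half derivative}

Let $\Delta_j$, $j\ge-1$, be the Littlewood--Paley blocks on $\R$. For $\kappa>0$, the space $\cC^\kappa=B^\kappa_{\infty,\infty}(\R)$ has the norm $\|f_1\|_\kappa=\sup_j2^{j\kappa}\|\Delta_jf_1\|_0$, where $\|\cdot\|_0$ is the supremum norm. For noninteger $\kappa$ it is the usual H\"older space. For integers $n\ge0$, the space $\cC^{n+1}$ contains $C^{n,1}$. Local spaces are defined by smooth cutoffs. We write
\[
\nabla_\rho f_1=f_1-f_1(\cdot-\rho),\qquad D^{1/2}f_1=\frac1{2\sqrt\pi}\int_0^\infty\nabla_\rho f_1\,\frac{d\rho}{\rho^{3/2}} .
\]
We use the following standard facts, in which $\kappa>0$ unless stated otherwise.

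\begin{itemize}
\item[(Z1)] $\|f_1f_2\|_\kappa\le C(\|f_1\|_0\|f_2\|_\kappa+\|f_1\|_\kappa\|f_2\|_0)$. If $\Phi$ is smooth and $\Phi(0)=0$, then $\|\Phi(f_1)\|_\kappa\le C\|f_1\|_\kappa$, where $C$ depends only on $\kappa$, $\Phi$ and a bound for $\|f_1\|_0$. See \cite[Corollary 2.86, Theorem 2.87]{BCD}.

\item[(Z2)] $\|\nabla_\rho f_1\|_\kappa\le C\sqrt\rho\,\|f_1\|_{\kappa+1/2}$. Also $\|\int_0^\infty\varphi(\rho)\nabla_\rho f_1\,\rho^{-3/2}d\rho\|_\kappa\le C\|f_1\|_{\kappa+1/2}$ whenever $|\varphi|\le1$. Both follow from $\|\nabla_\rho\Delta_jf_1\|_0\le C\min\{1,2^j\rho\}\|\Delta_jf_1\|_0$.

\item[(Z3)] Let $f_1$ have compact support and be H\"older continuous with an exponent above $\frac12$. If $D^{1/2}f_1$ is $\cC^\kappa$ near $\tau_0$, then $f_1$ is $\cC^{\kappa+1/2}$ near $\tau_0$. Indeed, $D^{1/2}$ has the symbol $(\mathrm i\xi)^{1/2}$. Up to a smooth function, $f_1$ is thus obtained from $D^{1/2}f_1$ by a smooth multiplier equal to $(\mathrm i\xi)^{-1/2}$ for $|\xi|\ge1$. This multiplier maps $\cC^\kappa$ to $\cC^{\kappa+1/2}$ \cite[Proposition 2.78]{BCD}, and its kernel agrees with a Schwartz function outside any neighborhood of the origin.

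\item[(Z4)] Let $\kappa\ge0$ and $\sigma,M>0$. Suppose that, for all small $\delta>0$, a function can be written as $f_1+f_2$ with $\|f_1\|_\kappa\le C\delta^\sigma$ and $\|f_2\|_{\kappa+1/4}\le C\delta^{-M}$. Then it lies in $\cC^{\kappa+\sigma/(4M+4\sigma)}$. To see this, estimate its $j$th block with $\delta$ proportional to $2^{-j/(4M+4\sigma)}$.
\end{itemize}

Suppose now that $h$ is $\cC^{\kappa+1/2}$ near $\tau_0\in\cT_i$, for some $\kappa>0$, and put $\kappa_*=\min\{\kappa,\frac14\}$. Take a smooth cutoff $\zeta$ that equals $1$ near $\tau_0$ and has small support. Define on $\R$
\[
\tilde h=\zeta h,\qquad \tilde\nu=\zeta\nu,\qquad \tilde n=\zeta\big(F(\cdot,h)-\lambda\nu\big),\qquad q_\rho=\rho^{-1/2}\nabla_\rho\tilde h .
\]
By H\"older continuity and (Z2),
\begin{equation}\label{q}
\|q_\rho\|_0\le C\rho^{\kappa_*},\qquad \|q_\rho\|_\kappa\le C .
\end{equation}

\begin{lem}\label{lem:int}
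In this setting there is a smooth function $H$, defined near $P_0=(\tau_0,h(\tau_0))$, such that for $\tau$ near $\tau_0$
\begin{equation}\label{volterra}
\nu(\tau)=H(\tau,h(\tau))+\frac1{2\sqrt\pi}\int_0^\infty e^{-q_\rho(\tau)^2/4}\big[q_\rho(\tau)\tilde\nu(\tau-\rho)+2\sqrt\rho\,\tilde n(\tau-\rho)\big]\frac{d\rho}\rho .
\end{equation}
Moreover, $\nu(\tau_0)>0$.
\end{lem}

\begin{proof}
Apply $\partial_z+\lambda$ to \eqref{ueq}. Since $F_z+\lambda F=0$, the function $\Theta=u_z+\lambda u$ satisfies $\cH\Theta=\tilde n\dirac-\partial_z(\tilde\nu\dirac)$ near $P_0$. Form the single layer potentials with $\tilde h$ in place of $h$. Then
\[
H:=2\big(\Theta+\partial_z\mathcal S[\tilde\nu]-\mathcal S[\tilde n]\big)
\]
solves the heat equation near $P_0$ in the sense of distributions, so it is smooth. Off the graph of $h$ all three terms are smooth, and the formula holds pointwise.

We recall the jump relation. By \eqref{q}, $|G_z(\rho,\xi+\sqrt\rho\,q_\rho)-G_z(\rho,\xi)|\le C\rho^{\kappa_*-1}$, uniformly in $\xi$. The kernel $G_z(\cdot,\xi)$ has constant sign and integral $-\frac12\operatorname{sgn}\xi$, and it concentrates at $\rho=0$ as $\xi\to0$. Dominated convergence therefore gives
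\[
\lim_{\xi\to0^\pm}\partial_z\mathcal S[\tilde\nu](\tau,h(\tau)+\xi)=\mp\frac{\nu(\tau)}2-\frac1{4\sqrt\pi}\int_0^\infty q_\rho e^{-q_\rho^2/4}\,\tilde\nu(\tau-\rho)\frac{d\rho}\rho .
\]
Since $\Theta=0$ for $z<h(\tau)$, the limit of $H$ from the left is \eqref{volterra}. Subtracting it from the limit from the right, and using $u(\tau,h(\tau))=0$, we get
\begin{equation}\label{flux}
u_z(\tau,h(\tau)+)=\nu(\tau).
\end{equation}

Positivity now follows from the known Hopf lemma for curves with H\"older exponent above $\frac12$. We include a barrier. Let $\sigma=\frac12+\kappa_*$, $\xi=z-h(\tau_0)$ and $\rho=\tau_0-\tau$, and choose $M>0$ with $h(\tau)\le h(\tau_0)+M\rho^\sigma$ for small $\rho\ge0$. In $\Omega=\{\rho>0,\ \xi>M\rho^\sigma,\ \xi^2+\rho<R^2\}$ consider
\[
\Phi=\xi+\frac{3(M+1)}{2\kappa_*}\,\xi^{2\sigma}-(M+1)(\xi^2+\rho)^\sigma-C_1(\xi^2+\rho).
\]
We have $\cH\xi^{2\sigma}\le-2\kappa_*\xi^{2\sigma-2}$ and $-\cH(\xi^2+\rho)^\sigma\le3\xi^{2\sigma-2}$, so $\cH\Phi\le3C_1$. Since $2\sigma^2>\sigma$, we have $\Phi\le0$ on $\xi=M\rho^\sigma$ when $R$ is small. We then take $C_1$ so large that $\Phi\le0$ on $\xi^2+\rho=R^2$. In $\Omega$ we have $\cH u=F\ge c_0>0$, and $u\ge0$ everywhere. The classical maximum principle gives $u\ge c_0\Phi/(3C_1)$ in $\overline\Omega$. Taking $\rho=0$ and $\xi\downarrow0$, we conclude from \eqref{flux} that $\nu(\tau_0)\ge c_0/(3C_1)$.
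\end{proof}

The next lemma is the main step. We cut the integral in \eqref{volterra} at distance $\delta$ from the diagonal. The far part is as regular as $h$, with a norm that grows only polynomially in $1/\delta$. The near part is $\nu$ times a truncated half derivative of $h$, up to a small error.

\begin{lem}\label{lem:key}
Let $\kappa>0$, and let $h$ be $\cC^{\kappa+1/2}$ near $\tau_0\in\cT_i$.
\begin{itemize}
\item[(a)] The function $\nu$ is H\"older continuous near $\tau_0$, with some positive exponent.
\item[(b)] If $\nu$ is $\cC^\kappa$ near $\tau_0$, then
\begin{equation}\label{key}
\ln\nu-D^{1/2}\tilde h\quad\text{is }\cC^{\kappa+\epsilon(\kappa)}\text{ near }\tau_0 .
\end{equation}
Here $\epsilon(\kappa)\in(0,\frac14)$ depends only on $\kappa$, and it is bounded away from zero on compact subsets of $(0,\infty)$.
\end{itemize}
\end{lem}

\begin{proof}
By Lemma \ref{lem:int} we may assume that $\nu>0$ on the support of $\zeta$. Shrinking that support changes $D^{1/2}\tilde h$ only by a function that is smooth near $\tau_0$. Fix a compact interval $I_0$ around $\tau_0$ on which $\zeta=1$ and \eqref{volterra} holds. Fix also a cutoff $\zeta_1$, supported in the interior of $I_0$ and equal to $1$ near $\tau_0$.

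Let $\varphi$ be smooth, with $0\le\varphi\le1$, $\varphi=1$ on $[0,\frac12]$ and $\varphi=0$ on $[1,\infty)$. For $0<\delta<1$, split the integral in \eqref{volterra} by means of $\varphi(\rho/\delta)$. This gives
\begin{equation}\label{split}
\nu=\nu\,d_\delta+R_\delta+p_\delta\qquad\text{on }I_0,
\end{equation}
where
\begin{align*}
d_\delta&=\frac1{2\sqrt\pi}\int_0^\infty\varphi(\rho/\delta)\,q_\rho\,\frac{d\rho}\rho,\\
R_\delta&=\frac1{2\sqrt\pi}\int_0^\infty\varphi(\rho/\delta)\Big[-q_\rho\nabla_\rho\tilde\nu+q_\rho\big(e^{-q_\rho^2/4}-1\big)\tilde\nu(\cdot-\rho)+2\sqrt\rho\,e^{-q_\rho^2/4}\tilde n(\cdot-\rho)\Big]\frac{d\rho}\rho,
\end{align*}
and $p_\delta(\tau)=H_\delta(\tau,h(\tau))$ with
\[
H_\delta(\tau,z)=H(\tau,z)+2\int_{-\infty}^\tau\Big(1-\varphi\Big(\frac{\tau-\tau'}\delta\Big)\Big)\big[\tilde n(\tau')G-\tilde\nu(\tau')G_z\big]\big(\tau-\tau',z-\tilde h(\tau')\big)\,d\tau' .
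\]
In the last integral $\tau-\tau'\ge\delta/2$, the variable $\tau'$ ranges over a bounded set, and derivatives in $(\tau,z)$ fall only on the kernel. Thus the derivatives of $H_\delta$ of order at most $N$ are $O(\delta^{-N-1})$ near the graph of $h$ over $I_0$. Take $N=\lfloor\kappa\rfloor+2$ and a noninteger $\sigma\in[\kappa+\frac14,\kappa+\frac12]$. Since $h\in C^\sigma(I_0)$ and $N>\sigma$, the chain rule gives
\begin{equation}\label{far}
\|p_\delta\|_{C^\sigma(I_0)}\le C\delta^{-N-1}.
\end{equation}

(a) The functions $\tilde\nu$ and $\tilde n$ are bounded, so \eqref{q} gives $\|d_\delta\|_0+\|R_\delta\|_0\le C\delta^{\kappa_*}$. Multiply \eqref{split} by $\zeta_1$, and apply \eqref{far} and (Z4) with base exponent $0$.

(b) Now $\tilde\nu,\tilde n\in\cC^\kappa$. Thus $\|\nabla_\rho\tilde\nu\|_0\le C\rho^{\kappa_*}$ and $\|\nabla_\rho\tilde\nu\|_\kappa\le C$. By \eqref{q} and (Z1), the same two bounds hold for $q_\rho$ and for $e^{-q_\rho^2/4}-1$ when $\rho\le1$. By the product estimate, the product of two such functions has $\cC^\kappa$ norm at most $C\rho^{\kappa_*}$. Hence each of the three terms in the bracket defining $R_\delta$ has $\cC^\kappa$ norm at most $C\rho^{\kappa_*}$. Together with (Z2), this gives
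\begin{equation}\label{near}
\|R_\delta\|_\kappa+\|d_\delta\|_0\le C\delta^{\kappa_*},\qquad \|d_\delta\|_\kappa\le C,\qquad \|D^{1/2}\tilde h-d_\delta\|_{\kappa+1/2}\le C\delta^{-1/2}.
\end{equation}
The last bound uses only $\|\nabla_\rho\tilde h\|_{\kappa+1/2}\le C$ for $\rho\ge\delta/2$.

Put $Z_\delta=-d_\delta-(\zeta/\nu)R_\delta$. Then $\|Z_\delta\|_0\le C\delta^{\kappa_*}$ and $\|Z_\delta\|_\kappa\le C$, and \eqref{split} reads
\[
p_\delta=\nu\,(1+Z_\delta)\qquad\text{on }I_0 .
\]
For small $\delta$ we have $|Z_\delta|\le\frac12$. So $p_\delta$ is bounded above and below on $I_0$ by positive constants independent of $\delta$. By \eqref{far} and the chain rule,
\begin{equation}\label{logfar}
\|\zeta_1\ln p_\delta\|_{\kappa+1/4}\le C\delta^{-N(N+1)} .
\end{equation}
Write $\ln(1+Z)=Z+Z\Phi(Z)$ for $|Z|\le\frac12$, where $\Phi$ is smooth on $\R$ and $\Phi(0)=0$. By (Z1), $\|Z_\delta\Phi(Z_\delta)\|_\kappa\le C\delta^{\kappa_*}$. Taking logarithms, we obtain on $I_0$
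\[
\ln\nu-D^{1/2}\tilde h=\Big[\frac\zeta\nu R_\delta-Z_\delta\Phi(Z_\delta)\Big]+\Big[\ln p_\delta+d_\delta-D^{1/2}\tilde h\Big].
\]
After multiplication by $\zeta_1$, the first bracket is $O(\delta^{\kappa_*})$ in $\cC^\kappa$. The second is $O(\delta^{-N(N+1)})$ in $\cC^{\kappa+1/4}$, by \eqref{near} and \eqref{logfar}. Now (Z4) gives \eqref{key} with $\epsilon(\kappa)=\kappa_*/(4N(N+1)+4\kappa_*)$.
\end{proof}

\subsection{Regularity of the free boundary}

We can now characterize the regularity of each boundary. We then show that degenerate dates do occur when $s\le\frac32$.

\begin{thm}[Exact regularity]\label{thm:reg}
Let Assumption \ref{as} hold. Let $i\in\{0,1\}$, let $I\subset\cT_i$ be an open interval, and let $s>1$.
\begin{itemize}
\item[(a)] $\chi_i\in\cC^{s-1/2}_{\loc}(I)$ if and only if $\psi_i\in\cC^s_{\loc}(I)$ and $\cZ_i\cap I=\emptyset$.
\item[(b)] If $s>\frac32$ and $\psi_i\in\cC^s_{\loc}(I)$, then $\cZ_i\cap I=\emptyset$.
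\end{itemize}
\end{thm}

\begin{proof}
Since $(e^{r\tau}\psi_i)'=e^{r\tau}g_i$, we have $\psi_i\in\cC^s_{\loc}(I)$ if and only if $g_i\in\cC^{s-1}_{\loc}(I)$. Also, $h$ and $\chi_i$ have the same regularity.

(b) Here $g_i$ is locally $C^\alpha$ for some $\alpha\in(\frac12,\frac34]$. So is $h$, by Lemma \ref{lem:cont}. Lemma \ref{lem:int} then gives $\nu>0$ on $I$.

(a) Fix $\tau_0\in I$ and assume either of the two conditions. Then $h$ is H\"older continuous near $\tau_0$ with an exponent above $\frac12$. This is immediate under the first condition, and it is Lemma \ref{lem:half} under the second. By Lemma \ref{lem:int}, $\tau_0\notin\cZ_i$. By Lemma \ref{lem:key}(a), the statement
\[
(\mathrm H_\kappa):\qquad \nu\text{ is }\cC^\kappa\text{ and }h\text{ is }\cC^{\kappa+1/2}\text{ near }\tau_0
\]
holds for some $\kappa=\kappa_0\in(0,s-1]$. We claim that, for $\kappa\le s-1$, $(\mathrm H_\kappa)$ implies $(\mathrm H_{\kappa'})$ with $\kappa'=\min\{s-1,\kappa+\epsilon(\kappa)\}$.

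Suppose first that $\chi_i\in\cC^{s-1/2}_{\loc}(I)$. Then $D^{1/2}\tilde h\in\cC^{s-1}$ by (Z2). By \eqref{key}, $\ln\nu$ is $\cC^{\kappa'}$ near $\tau_0$, and hence so is $\nu$.

Suppose next that $g_i\in\cC^{s-1}_{\loc}(I)$. Since $\kappa'\le\kappa+\frac12$, \eqref{nui} and (Z1) show that $\nu$ and $\ln\nu$ are $\cC^{\kappa'}$ near $\tau_0$. By \eqref{key}, so is $D^{1/2}\tilde h$. By (Z3), $h$ is $\cC^{\kappa'+1/2}$ near $\tau_0$.

This proves the claim. Since $\epsilon(\cdot)$ has a positive lower bound on $[\kappa_0,s-1]$, finitely many steps give $(\mathrm H_{s-1})$. Thus $\chi_i$ is $\cC^{s-1/2}$ near $\tau_0$, and by \eqref{nui} $g_i$ is $\cC^{s-1}$ near $\tau_0$. As $\tau_0$ was arbitrary, both conditions hold.
\end{proof}

The identity \eqref{key} also gives the leading singularity. For instance, a jump of $\psi_i''$ produces a square root cusp in $\chi_i'$.

\begin{cor}\label{cor:cusp}
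Let $\tau_0\in\cT_i$ and $c\in\R$. Suppose that $\psi_i-\frac c2(\tau-\tau_0)_+^2$ is $\cC^s$ near $\tau_0$ for some $s>2$. Then, for some $\epsilon>0$,
\[
\chi_i(\tau)+(-1)^i\frac{4c\sqrt a}{3\sqrt\pi\,\nu_i(\tau_0)}(\tau-\tau_0)_+^{3/2}\quad\text{is }\cC^{3/2+\epsilon}\text{ near }\tau_0 .
\]
\end{cor}

\begin{proof}
Theorem \ref{thm:reg} with exponent $2$ gives $\nu_i(\tau_0)>0$ and $(\mathrm H_1)$. By \eqref{nui}, $\ln\nu+c(\tau-\tau_0)_+/\nu_i(\tau_0)$ is $C^{1+\epsilon}$ near $\tau_0$ for small $\epsilon>0$, because its derivative is piecewise H\"older and does not jump at $\tau_0$. Now use \eqref{key}, the identity $D^{1/2}[\zeta\cdot(\tau-\tau_0)_+^{3/2}]=\frac{3\sqrt\pi}4(\tau-\tau_0)_+$ near $\tau_0$, and (Z3).
\end{proof}

\begin{thm}[Sharpness of the threshold]\label{thm:sharp}
Fix the parameters of the model and $0<\alpha\le\frac12$. There are a positive cost $\phi_0\in C^{1,\alpha}([0,T])$ and a positive constant cost $\phi_1$, satisfying \eqref{struct}, with the following properties.
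\begin{itemize}
\item[(a)] There is $\tau_*\in\cZ_0$ near which $\chi_0$ is not H\"older continuous with any exponent greater than $\alpha$.
\item[(b)] If $\alpha<\frac12$, then $\cZ_0$ has positive Lebesgue measure.
\end{itemize}
\end{thm}

\begin{proof}
\emph{Step 1: a set with gaps at every scale.} We construct a nonempty compact set $E\subset[\frac12,1]$, of positive measure if $\alpha<\frac12$, and $c_1>0$ such that
\begin{equation}\label{gaps}
\int_{t-\rho}^t\operatorname{dist}(t',E)^\alpha dt'\ge c_1\rho^{3/2}\qquad(t\in E,\ 0<\rho\le t).
\end{equation}
If $\alpha=\frac12$, take $E=\{1\}$. Otherwise let $\sigma=3/(2+2\alpha)>1$. Remove from $[\frac12,1]$ all open intervals with center $j2^{-n}$ and radius $2^{-n\sigma}$, where $j\in\mathbb Z$ and $n\ge n_0$. The removed measure is at most $C\sum_{n\ge n_0}2^{n(1-\sigma)}$, which is less than $\frac14$ for large $n_0$. If $2^{2-n}\le\rho<2^{3-n}$ with $n\ge n_0$, then $[t-\rho,t]$ contains a whole interval of generation $n$. That interval contributes at least $2^{-n\sigma(1+\alpha)}=2^{-3n/2}$ to the integral. This proves \eqref{gaps} for small $\rho$. The remaining $\rho\le1$ follow by monotonicity of the integral, after decreasing $c_1$.

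\emph{Step 2: the costs.} Let $t_*=\max E$ and define
\[
\Xi(t)=-\operatorname{dist}(t,E)^\alpha\quad(0\le t\le t_*),\qquad \Xi(t)=\min\{1,t-t_*\}^\alpha\quad(t>t_*).
\]
Then $\Xi\in C^\alpha$ and $|\Xi|\le1$. Put
\[
N=1+\tfrac14(6a+1)^2,\qquad N'=Ne^{rT},\qquad \Xi_\delta(\tau)=c_1^{-1}N'\sqrt\delta\;\Xi(\tau/\delta).
\]
Fix $\delta\in(0,T)$ so small that $6|b|\sqrt\delta\le1$ and $|\Xi_\delta|\le1/(2k)$. By \eqref{gaps},
\begin{equation}\label{gaps2}
-\int_{\tau}^{\tau_0}\Xi_\delta(\tau')\,d\tau'\ge N'(\tau_0-\tau)^{3/2}\qquad(\tau_0\in\delta E,\ 0\le\tau\le\tau_0).
\end{equation}
Choose $x_0$ so negative that $\Lambda:=U'(x_0)=kAe^{-kx_0}$ satisfies $\Lambda>2k\eb$ and $\Lambda N'(\delta/2)^{3/2}\ge3$. Define $\psi_0$ by $\psi_0(0)=1$ and
\[
\psi_0'+r\psi_0=g_0:=-U(x_0)+\Lambda e^{-r\tau}\Xi_\delta .
\]
Then $g_0\ge\Lambda/(2k)-\eb>0$, so $\psi_0$ is positive, and it is of class $C^{1,\alpha}$. Let $\psi_1$ be any constant in $(0,\eb(1-e^{-rT})/r)$. We have $g_0+g_1>0$ and $g_1<\eb$, so \eqref{struct} holds. By Remark \ref{rem:old}, $\cT_0=(0,T)$.

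\emph{Step 3: contact at the dates in $\delta E$.} Fix $\tau_0\in\delta E$. For $0\le\tau\le\tau_0$ put $\rho=\tau_0-\tau$ and
\[
d=(x-x_0-\sqrt\rho)^+,\qquad \Psi(\tau)=-e^{-r\tau}\int_\tau^{\tau_0}\big(\Xi_\delta(\tau')+N'\sqrt{\tau_0-\tau'}\big)d\tau' .
\]
By \eqref{gaps2}, $\Psi\ge\frac13e^{-r\tau}N'\rho^{3/2}$. Direct differentiation gives $\cP\Psi\ge e^{-r\tau}\Xi_\delta+N\sqrt\rho$. Since $6|b|\sqrt\rho\le1$, for $\rho>0$ we also have
\begin{align*}
\cP(d^3)&=\frac{3d^2}{2\sqrt\rho}-6ad-3bd^2+rd^3\ge\frac{d^2}{\sqrt\rho}-6ad\\
&\ge d-(N-1)\sqrt\rho\ge x-x_0-N\sqrt\rho .
\end{align*}
Thus $\Phi=\Lambda(d^3+\Psi)$ is nonnegative, $\Phi(0,\cdot)\ge1=\psi_0(0)$, and, by the concavity of $U$,
\[
\cP\Phi\ge\Lambda(x-x_0)+\Lambda e^{-r\tau}\Xi_\delta\ge U(x)+g_0 .
\]
Lemma \ref{lem:mp}(a), applied to $v+\psi_0-\Phi$ on $(0,\tau_0)\times\R$, gives $v+\psi_0\le\Phi$. As $\Phi(\tau_0,x_0)=0$, it follows that $\chi_0(\tau_0)\ge x_0$.

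\emph{Step 4: conclusion.} By Lemma \ref{lem:cont}, for all $\tau\in(0,T)$,
\[
0\le\nu_0(\tau)=U(x_0)-U(\chi_0(\tau))-\Lambda e^{-r\tau}\Xi_\delta(\tau).
\]
On $\delta E$ we have $\Xi_\delta=0$ and $\chi_0\ge x_0$. Hence $\chi_0=x_0$ and $\nu_0=0$ there, which proves (b). Let $\tau_*=\delta t_*$. For $\tau$ slightly larger than $\tau_*$, the same inequality gives $U(\chi_0(\tau_*))-U(\chi_0(\tau))\ge c(\tau-\tau_*)^\alpha$ with $c>0$. Since $U$ is locally Lipschitz, (a) follows.
\end{proof}

We finally return to calendar time and the dual variable.

\begin{thm}\label{thm:main}
Let $\phi_0,\phi_1\in C^1([0,T])$ be positive, let $i\in\{0,1\}$, and put $S_i(t)=e^{\chi_i(T-t)}$. Then $S_i:(0,T)\to(0,\infty]$ is continuous, and $S_i(t)$ is finite exactly when $T-t$ belongs to the set $\cT_i$ in \eqref{Ti}. On every open interval $I$ where $S_i$ is finite, the following statements hold.
\begin{itemize}
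\item[(a)] For $s>\frac32$, $S_i\in\cC^{s-1/2}_{\loc}(I)$ if and only if $\phi_i\in\cC^s_{\loc}(I)$. In particular, $S_i\in C^\infty(I)$ if and only if $\phi_i\in C^\infty(I)$.
\item[(b)] If $\phi_i\in C^{n,1}_{\loc}(I)$ for an integer $n\ge1$, then $S_i\in C^{n,1/2}_{\loc}(I)$. If in addition $\phi_i\notin C^{n+1}(I)$, then $S_i\notin C^{n,\alpha}_{\loc}(I)$ for every $\alpha\in(\frac12,1]$.
\item[(c)] If $\phi_i\in\cC^s_{\loc}(I)$ with $1<s\le\frac32$, then $S_i\in\cC^{s-1}_{\loc}(I)$. The dates near which $S_i$ fails to be $\cC^{s-1/2}$ are exactly those with $T-t\in\cZ_i$. They form a relatively closed nowhere dense subset of $I$, which is null if $s=\frac32$.
\end{itemize}
Even under \eqref{struct}, the exponent $s-1$ in (c) cannot be increased for $S_0$, and for $s<\frac32$ the exceptional set of $S_0$ can have positive measure.
\end{thm}

\begin{proof}
Time reversal preserves the local spaces, and by (Z1) so does passing between $\chi_i$ and $e^{\chi_i}$. The assertions on continuity and finiteness are in Lemma \ref{lem:cont}, and (a) is Theorem \ref{thm:reg}. The first half of (b) is (a) with $s=n+1$. If $S_i\in C^{n,\alpha}_{\loc}(I)$ with $\alpha>\frac12$, then (a) gives $\phi_i\in\cC^{n+\alpha+1/2}_{\loc}(I)\subset C^{n+1}(I)$, which proves the second half. Part (c) combines Lemmas \ref{lem:cont} and \ref{lem:deg} with Theorem \ref{thm:reg}(a). The last sentence is Theorem \ref{thm:sharp} with $\alpha=s-1$.
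\end{proof}

\section{Optimal Strategies}\label{sec:opt}

We close by checking that $S_0$ and $S_1$ remain the optimal thresholds of the dual problem without \eqref{struct}. The argument is the standard link between two-mode switching and a double obstacle problem; compare \cite{HaJe,YJ}.

\begin{thm}
Under Assumption \ref{as}, the following rule is optimal in Problem \ref{pr:dual}: leave job $0$ as soon as $Y_t\le S_0(t)$, and leave job $1$ as soon as $Y_t\ge S_1(t)$.
\end{thm}

\begin{proof}
All functions below are evaluated at $(\tau,x)=(T-t,\ln Y_t)$. By the It\^o--Krylov formula \cite[Section 2.10]{Krylov},
\[
d\big(e^{-\beta t}Y_tv\big)=-e^{-\beta t}Y_t\,\cP v\,dt+dM_t .
\]
Here $M$ is a square-integrable martingale, because \eqref{Wp} gives $|v|+|v_x|\le C(1+e^{-kx})$. Integrating by parts against $\eta$ and using $v(0,\cdot)=0$, we find
\begin{align*}
\mathcal K(\eta)={}&j\,\cQ(0,y)+\int_0^T\eta_t\,dM_t+\int_0^Te^{-\beta t}Y_t(U-\cP v)\eta_t\,dt\\
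&+\sum_{0\le t<T}e^{-\beta t}Y_t\big[(v+\psi_0)(\Delta\eta_t)^++(\psi_1-v)(\Delta\eta_t)^-\big].
\end{align*}
The stochastic integral has mean zero, and the sum is nonnegative. Almost everywhere, $U-\cP v$ is nonpositive on $\{v=-\psi_0\}$, nonnegative on $\{v=\psi_1\}$, and zero elsewhere. The stated rule makes the sum vanish and minimizes the time integrand pointwise. It switches only finitely often, since $v$ is continuous along each path and $\min(\psi_0+\psi_1)>0$.
\end{proof}

Under the assumptions of \cite{HJO}, this is the rule from which the optimal consumption and portfolio are recovered in \cite[Section 6]{HJO}. Theorem \ref{thm:main} shows that its thresholds are locally $C^{1,1/2}$ wherever they are finite. When \eqref{struct} fails, our results concern the obstacle problem and the dual problem only. The borrowing constraint of the primal problem in \cite{HJO} is formulated by means of \eqref{struct}, and we do not reformulate it here.

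\begin{thebibliography}{99}

\bibitem{BCD} H. Bahouri, J.-Y. Chemin, and R. Danchin, \emph{Fourier Analysis and Nonlinear Partial Differential Equations}, Springer, 2011.

\bibitem{CCS} X. Chen, J. Chadam, and D. Saunders, \emph{Higher-order regularity of the free boundary in the inverse first-passage problem}, arXiv:2112.10918, 2021.

\bibitem{DL} T. De Angelis and D. Lamberton, \emph{A probabilistic approach to continuous differentiability of optimal stopping boundaries}, arXiv:2405.16636, 2024.

\bibitem{DS} T. De Angelis and G. Stabile, \emph{On Lipschitz continuous optimal stopping boundaries}, SIAM J. Control Optim., 57 (2019), pp. 402--436.

\bibitem{Eng} M. Engelstein, \emph{A free boundary problem for the parabolic Poisson kernel}, arXiv:1510.05704, 2015.

\bibitem{Friedman} A. Friedman, \emph{Partial Differential Equations of Parabolic Type}, Prentice-Hall, 1964.

\bibitem{HJmulti} G. Ha and J. Jeon, \emph{Consumption and investment with multiple job-switching opportunities}, arXiv:2611.00900, 2026.

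\bibitem{HJincome} G. Ha and J. Jeon, \emph{Finite-horizon optimal consumption and investment with costly income adjustment}, arXiv:2611.03076, 2026.

\bibitem{HJK} G. Ha, J. Jeon, and T. Kim, \emph{Consumption and investment when welfare floors change over time}, arXiv:2610.09263, 2026.

\bibitem{HJO} G. Ha, J. Jeon, and J. Ok, \emph{Finite-horizon optimal consumption and investment with time-varying job-switching costs}, arXiv:2603.08050, 2026.

\bibitem{HaJe} S. Hamad\`ene and M. Jeanblanc, \emph{On the starting and stopping problem: application in reversible investments}, Math. Oper. Res., 32 (2007), pp. 182--192.

\bibitem{Krylov} N. V. Krylov, \emph{Controlled Diffusion Processes}, Springer, 1980.

\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov, and N. N. Ural'tseva, \emph{Linear and Quasi-linear Equations of Parabolic Type}, American Mathematical Society, 1968.

\bibitem{LM} E. Lindgren and R. Monneau, \emph{Pointwise regularity of the free boundary for the parabolic obstacle problem}, arXiv:1305.7349, 2013.

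\bibitem{PSU} A. Petrosyan, H. Shahgholian, and N. Uraltseva, \emph{Regularity of Free Boundaries in Obstacle-Type Problems}, American Mathematical Society, 2012.

\bibitem{YJ} Z. Yang and J. Jeon, \emph{A problem of finite-horizon optimal switching and stochastic control for utility maximisation}, Finance Stoch., 30 (2026), pp. 59--118.

\end{thebibliography}

\end{document}
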